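# One Imperfect Binary Sensor Can Make Information-Theoretic Opacity in Markov Decision Processes Turing Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic opacity is the conditional entropy of a secret given the readings of an observer who knows the control policy. We study its optimization over growing horizons in a finite Markov decision process (MDP) whose controller sees the state but not the readings. First, we prove that a finite MDP can simulate any controlled machine with an unbounded queue and rewards in $(0,1]$. Up to a constant slowdown, the optimal opacity equals the optimal expected reward of the machine, exactly and at every step. One binary sensor with detection probabilities in $\{0,p,1\}$ suffices, for any prescribed $0<p<1$. Consequently, the optimal average opacity can oscillate forever between almost zero and almost one bit, and near-optimal policies can require linearly many memory bits or be uncomputable. The threshold problem for upper long-run average opacity is $\Sigma^1_1$-complete. Second, we consider strongly connected aperiodic MDPs whose sensor has full support and linearly independent distinct rows. There the optimal average opacity converges, its limit is computable from rational data, and finite-memory policies approach it.

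**Index Terms.** Opacity, Markov processes, information theory and control, computability.

## I. INTRODUCTION

Opacity asks that an eavesdropper be unable to infer a secret from the visible behavior of a system. In discrete event systems it is usually required for as long as the system runs [2]. For stochastic systems, Shi, Udupa, Dorothy, Han and Fu [1] measure opacity by the conditional entropy of the secret given noisy readings, and maximize it over a fixed horizon by a policy gradient method. They show by example that memory can help. They also note that their objective is not a cumulative cost, so that solvers for partially observable MDPs (POMDPs) do not apply directly.

This leaves open whether the problem has a long-run theory. For a finite POMDP, the optimal average reward converges [4] and finite-memory policies approach its limit [5]. The optimal average opacity also converges when the sensor is noiseless, by a theorem of Renault [3]. One might expect rare missed detections to change little.

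We show that they can give a finite MDP the power of a Turing machine. Theorem 1 converts any controlled queue machine with rewards in $(0,1]$ into a finite MDP watched by one binary detector. The detector is exact except at some states, where it fires with a prescribed probability $p\in(0,1)$. The expected reward sequence of every machine strategy is the opacity sequence of some policy, up to a constant slowdown. Conversely, the opacity sequence of every policy is dominated by that of some machine strategy. There is no error term.

The reason is that opacity can force the controller to store data faithfully. The controller must later repeat symbols that the finite state has forgotten. A chain of checks, built from sensor noise that the controller has not seen, makes the first false report likely to disclose the secret.

Section IV draws four consequences for suitable MDPs with such a detector:

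- The optimal average opacity need not converge, so no finite POMDP reproduces it even approximately.
- The memory needed for horizon $T$ can be $\Theta(T)$ bits.
- A full bit may be concealable forever, although every computable policy loses almost all of it.
- The long-run threshold problem lies outside the arithmetical hierarchy.

Theorem 2 gives a positive counterpart. Suppose that the MDP is strongly connected and aperiodic, and that the sensor has full support and linearly independent distinct rows. Then the optimal average opacity converges, finite-memory policies approach the limit, and the limit is computable from rational data.

**Related work:** Molloy and Nair [6] reduce trajectory obfuscation to a belief-state MDP when the entropy is conditioned on the controller's own measurements and inputs. Entropy objectives on the state distribution are studied in [12]. Undecidability is known for infinite-horizon POMDPs [7], for trace refinement of labelled MDPs [8], and for minimizing their bisimilarity distance [9]. These models have no observer noise hidden from the controller. The convergence theorems [3], [4] rule out a simulation like ours with noiseless sensors or with POMDPs. Ziliotto [10] showed that values can oscillate in games where two players steer a hidden state, and [11] approximates the value of such games under a Doeblin condition. Here one player controls and sees the state, and the other only watches.

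Our proofs adapt several known ideas. Authenticated storage with untrusted parties appears in the work of Feige and Shamir [13] and in memory checking [14]. Noise is used for commitment in [15]. Gensbittel, Pęski and Renault [16] use chains of private signals in which the first false report is punished. In our setting, one fully informed controller plays both sides of such a chain, and entropy supplies the only penalty. Theorem 2 hides a short maneuver at a random time, as in covert communication [17].

## II. Preliminary and Problem Formulation

### A. Preliminaries

**Notation:** Logarithms are in base 2 and $h$ is the binary entropy function. We write $[m]=\{1,\dots,m\}$ and $X_{i:j}=(X_i,\dots,X_j)$. The distance between probability laws is total variation.

We use the model of [1]. An MDP $M=\langle\mathcal S,\mathcal A,P,\mu_0\rangle$ has finite state and action sets, a transition kernel $P$ and an initial law $\mu_0$. A *sensor* assigns to each state $s$ a law $E(\cdot|s)$ on a finite set $\mathcal O$, called its *row*. Given the state–action trajectory, the readings $O_t$ are independent with laws $E(\cdot|S_t)$.

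A policy $\pi$ draws $A_t$ according to the history $(S_{0:t},A_{0:t-1})$. It does not see the readings. We may describe policies using private random variables, since only the law of the trajectory matters.

A policy *has $\mathfrak m$ memory states* if its action and next memory state are drawn from a law depending only on the time, the state and a memory state in $[\mathfrak m]$. It is *finite-memory* if this holds for some $\mathfrak m$ without dependence on time. It is *computable* if its action probabilities can be computed to any precision from the history.

**Definition 1.** A *$p$-detector* is a sensor with $\mathcal O=\{0,1\}$ and $E(1|s)\in\{0,p,1\}$ for every $s$.

We use two facts about a binary variable $Z$, a finite variable $Y$ and $e\le 1/2$.

- **(F1)** If $Z$ can be guessed from $Y$ with error probability at most $e$, then $H(Z|Y)\le h(e)$. This is Fano's inequality.
- **(F2)** Changing the law of $(Z,Y)$ by distance at most $e$ changes $H(Z|Y)$ by at most $h(e)$ [18].

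### B. Problem Statement

Let $W\subseteq\mathcal S$ be the secret set and $Z_t=\mathbf 1_W(S_t)$. The *last-state opacity* at time $t$ is
$$H_t(\pi)=H(Z_t\mid O_{0:t}),$$
and the *initial-state opacity* is $H(S_0|O_{0:t})$. We impose no reward constraint.

**Problem 1 (Long-run opacity).** Determine the behavior and computability of
$$V_T=\max_\pi\frac1T\sum_{t<T}H_t(\pi),\qquad V_\infty=\sup_\pi\limsup_{T\to\infty}\frac1T\sum_{t<T}H_t(\pi),$$
and the policies needed to approach them.

Without noise, convergence follows from known results.

**Proposition 1 (after [3]).** If every row of $E$ is a point mass, then $V_T\to V_\infty$.

*Proof.* Renault considers finite zero-sum repeated games with two properties. Player 1 can deduce the state and player 2's signal, and player 2's action does not affect their joint law. He proves that the average values converge, and that player 1 can guarantee the limit up to any $\epsilon$ with one strategy in all sufficiently long games.

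Approximate $h$ uniformly by a minimum of finitely many affine functions $f_j$. Let player 1 run the MDP. Let player 2 see the readings, privately choose $j$, and pay $f_j(Z_t)$. Renault's hypotheses hold. Against a fixed policy, the best reply at time $t$ costs $\mathbb E\min_j f_j(\Pr(Z_t=1|O_{0:t}))$, which is uniformly close to $H_t(\pi)$. Let the approximation error tend to zero. ∎

## III. Simulating Queue Machines by Opacity Enforcement

### A. Queue Machines

**Definition 2.** A *queue machine* has a finite control set $Q$, an initial control state $q_0$, a finite set of choices $U$, a finite alphabet $\Gamma$, and a reward $w:Q\to(0,1]$. Its queue is initially empty.

At step $n\ge1$, a strategy chooses $u_n\in U$. The pair $(q_{n-1},u_n)$ prescribes one of two operations: *write* a specified symbol at the back of the queue, or *read* and remove the front symbol. If $\gamma$ is the symbol written or read, then $q_n$ is drawn from a kernel $\kappa(\cdot|q_{n-1},u_n,\gamma)$. We require that every choice prescribes a write in each reachable configuration with fewer than two queued symbols.

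Strategies $\sigma$ may be randomized and history dependent. Put $w_n(\sigma)=\mathbb E_\sigma w(q_n)$.

Queue machines simulate Turing machines in the standard way. The queue holds the tape with the head position marked, and one pass through the queue performs one Turing step. A few padding symbols ensure the two-symbol requirement.

### B. Commitment Through Sensor Noise

**Example 1.** To commit to an index $b\in\{1,2\}$, the system produces two readings. In position $b$ it visits a state with detection probability $p$. In the other position it displays, without noise, the outcome of its own coin of bias $p$. The readings are independent coins and reveal nothing about $b$. Later the controller announces $b$ together with the reading in the other position. To announce the wrong index, it must guess a reading that it never saw.

We now extend this to longer messages. Fix a queue machine and $0<p<1$. Let $\alpha=\min_q w(q)$, and choose a rational $\delta\in(0,1/4]$ with
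$$h(\delta)\le\min(\alpha,1/2).\tag{1}$$
Choose integers $m\ge2/\delta$ and $r$ with $\max(p,1-p)^r\le\delta$. Then choose an integer $L$ and a finite field $\mathbb F$ such that, with $N=2rLm$,
$$|\mathbb F|\ge mN,\qquad |\Gamma|\,m\,|\mathbb F|^2\le2^L.$$
This is possible for large $L$, because $|\mathbb F|$ can be a power of two below $2mN$.

A *word* is an element of $\{0,1\}^N$. A *random word* has independent bits, each equal to 1 with probability $p$. For $J\subseteq[N]$, let $d\setminus J$ be the word $d$ with its bits in $J$ set to zero.

Split $[N]$ into $m$ *segments* of length $2rL$. For $\ell\in[m]$ and $\lambda\in\mathbb F$, define the checksum
$$\chi(d,\ell,\lambda)=\sum_{j\notin\text{segment }\ell}d[j]\,\lambda^j\in\mathbb F.$$
A *seal* is an element of $[m]\times\mathbb F^2$. To *seal* a word $d$, draw $(\ell,\lambda)$ uniformly and form $\xi=(\ell,\lambda,\chi(d,\ell,\lambda))$.

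Encode pairs $(\gamma,\xi)$ injectively by $L$ bits. Split each segment into $L$ pairs of groups, with $r$ positions in each group. In segment $\ell$, let the $j$-th bit of the encoding select one group of the $j$-th pair. The union of the selected groups is denoted by $J(\ell,\gamma,\xi)$.

**Lemma 1.**

(a) If $(\gamma,\xi)\ne(\gamma',\xi')$, then $|J(\ell,\gamma,\xi)\setminus J(\ell,\gamma',\xi')|\ge r$.

(b) If $d\ne d'$ and $(\ell,\lambda)$ is uniform, then $\Pr(\chi(d,\ell,\lambda)=\chi(d',\ell,\lambda))\le\delta$.

*Proof.* In (a), the encodings select different groups in some pair. In (b), at most one segment contains all positions where the words differ. For every other $\ell$, the difference of the checksums is a nonzero polynomial in $\lambda$ of degree at most $N$. The probability is thus at most $1/m+N/|\mathbb F|\le\delta$. ∎

### C. Construction of the MDP

There are two equally likely initial states, both with $E(1|s)=0$. They determine a *mode* $\Theta\in\{0,1\}$ that never changes. We call mode 1 *noisy* and mode 0 *exact*.

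Machine step $n$ produces a *record* $(u_n,q_n,B_n,\gamma,\xi,d)$. Here $B_n$ is a bit, $\gamma$ a symbol, $\xi$ a seal and $d$ a word. Write records in binary with fixed-length fields, using $K$ bits in total. Block $n$ consists of the times $(n-1)K+1,\dots,nK$, and displays these bits in order. A state displays a bit $b$ by having $E(1|s)=b$. The only exceptions are the *flickering* positions specified below, where $E(1|s)=p$.

Only actions at multiples of $K$ matter. The action at time $(n-1)K$ consists of $u_n$ and a *claim*, which is used only if the step is a read. The ensuing transition fills in $(\gamma,\xi,d)$ by the rules below. It then draws $q_n\sim\kappa(\cdot|q_{n-1},u_n,\gamma)$, and sets $B_n=1$ with probability $w(q_n)$. All draws use fresh randomness. On writes, the seal field holds a fixed dummy value.

The state has a *register* that holds one word and one segment index. Let $\gamma_i$ be the symbol of the $i$-th write, and let $d_i$ be the word that the observer receives in its record. Put $\ell_1=1$.

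**Noisy mode.**

- *The $i$-th write.* The register holds $(\tilde d_i,\ell_i)$. For $i=1$, it is first filled with a random word and the index 1. Draw a random word $\tilde d_{i+1}$ and seal it using $(\ell_{i+1},\lambda_{i+1})$, obtaining $\xi_{i+1}$. Display $\gamma_i$ and $\tilde d_i$, except that the positions in
$$J_i=J(\ell_i,\gamma_i,\xi_{i+1})$$
flicker. Store $(\tilde d_{i+1},\ell_{i+1})$ in the register.
- *A read.* The claim is any triple $(\hat\gamma,\hat\xi,\hat d)$, and this triple is displayed. The *truthful* claim at the $i$-th read is $(\gamma_i,\xi_{i+1},\tilde d_i\setminus J_i)$.

**Exact mode.**

- *The $i$-th write.* Draw a random word $d_i$, and display $\gamma_i$ and $d_i$. If $i=1$, store $(d_1,1)$ in the register.
- *A read.* Let the register hold $(d,\ell)$. The claim is any pair $(\hat\gamma,d')$ of a symbol and a word. Seal $d'$ using fresh $(\ell',\lambda')$, obtaining $\hat\xi$. Display $(\hat\gamma,\hat\xi,d\setminus J(\ell,\hat\gamma,\hat\xi))$ and store $(d',\ell')$. The *truthful* claim at the $i$-th read is $(\gamma_i,d_{i+1})$.

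A state lists the mode, the position in the block, the register, the previous bit $B_{n-1}$, and all values used or drawn at the start of the block. The state set is therefore finite. The indices $i$ serve only in the analysis, since the first write is recognized by an empty register. The queue is not part of the state.

Put $B_0=0$ and choose the secret set so that
$$Z_t=\Theta\,B_{\lfloor t/K\rfloor}.\tag{2}$$

A *lie* is a claim that is not truthful. Before the first lie, the records describe a valid run of the machine. Write $i+1$ therefore precedes read $i$, and the truthful claim is a function of the state history.

### D. Truthful Policies and the Observer's Audit

For a strategy $\sigma$, let $\pi_\sigma$ choose $u_n$ according to $\sigma$ and always claim truthfully.

**Lemma 2.** Under $\pi_\sigma$, the whole sequence of readings is independent of $\Theta$.

*Proof.* In both modes, the machine run has its law under $\sigma$. The run and the bits $B_n$ are independent of the randomness used for words, seals and flickering. Condition on the run and these bits.

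In exact mode, let $(\ell_{i+1},\lambda_{i+1})$ be the pair used at read $i$. We may regard all these pairs as drawn in advance. In noisy mode, $d_i$ and $\tilde d_i$ agree outside $J_i$, which lies in segment $\ell_i$. Hence, in either mode, write $i$ displays $d_i$ and read $i$ displays
$$\gamma_i,\qquad \xi_{i+1}=(\ell_{i+1},\lambda_{i+1},\chi(d_{i+1},\ell_{i+1},\lambda_{i+1})),\qquad d_i\setminus J(\ell_i,\gamma_i,\xi_{i+1}).$$
The readings are thus the same function of $(d_i,\ell_{i+1},\lambda_{i+1})_{i\ge1}$ in both modes.

In exact mode, these variables are independent random words and uniform pairs. In noisy mode, condition further on all pairs and on the bits of each $\tilde d_i$ outside segment $\ell_i$. This fixes every set $J_i$ and the bits of $d_i$ outside segment $\ell_i$. Each remaining bit of $d_i$ is either an unconditioned bit of $\tilde d_i$ or a fresh sensor bit. All remaining bits are therefore independent with bias $p$. The joint law is the same as in exact mode. ∎

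We next define an audit that uses only the readings and stops at its first *verdict*. Let $\hat\ell_i$ be the segment index in the seal displayed at read $i-1$, with $\hat\ell_1=1$. Suppose read $i$ displays $(\hat\gamma,\hat\xi,\hat d)$, where $\hat\xi=(\hat\ell,\hat\lambda,\hat c)$. The audit applies two tests in order.

1. If $\hat d\ne d_i\setminus J(\hat\ell_i,\hat\gamma,\hat\xi)$, it gives verdict 1.
2. Otherwise, if $\hat\gamma\ne\gamma_i$ or $\hat c\ne\chi(d_{i+1},\hat\ell,\hat\lambda)$, it gives verdict 0.

A wrong symbol always causes a verdict. So the run is valid while the audit continues, and $d_{i+1}$ is available when needed.

**Lemma 3.** Fix any policy and either mode. No verdict precedes the first lie. Given that the first lie occurs at step $n$, the verdict $\Theta$ is given at that step with probability at least $1-\delta$.

*Proof.* Before the first lie, reads display the triples listed in the proof of Lemma 2. These pass both tests. Suppose that the first lie occurs at read $i$.

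In noisy mode, condition on the state–action trajectory. This fixes the claim, while the bits of $d_i$ in $J_i$ remain independent with bias $p$. Earlier truthfulness gives $\hat\ell_i=\ell_i$. If $(\hat\gamma,\hat\xi)=(\gamma_i,\xi_{i+1})$, then $\hat d$ is wrong and verdict 1 is certain. Otherwise, passing the first test requires $\hat d$ to match $d_i$ on $J_i\setminus J(\ell_i,\hat\gamma,\hat\xi)$. By Lemma 1(a), this has probability at most $\max(p,1-p)^r\le\delta$.

In exact mode, condition on the history up to and including the claim $(\hat\gamma,d')$. Earlier truthfulness implies that the register holds $(d_i,\hat\ell_i)$, so the first test is passed. If $\hat\gamma\ne\gamma_i$, verdict 0 is certain. Otherwise $d'\ne d_{i+1}$. The seal is drawn after the claim, so Lemma 1(b) gives verdict 0 with probability at least $1-\delta$. ∎

Only the first lie enters this estimate, so errors do not accumulate over time.

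### E. The Simulation Theorem

**Theorem 1.** For every queue machine and every $0<p<1$, there are a finite MDP with a $p$-detector, a secret set and an integer $K$ with the following properties. Write $n=\lfloor t/K\rfloor$.

(i) For every strategy $\sigma$, there is a policy $\pi$ that generates the same law of control states and satisfies
$$H_t(\pi)=w_n(\sigma),\qquad H(S_0|O_{0:t})=H(S_0)=1\qquad\text{for all }t\ge K.$$

(ii) For every policy $\pi$, there is a strategy $\sigma$ with
$$H_t(\pi)\le w_n(\sigma)\qquad\text{for all }t\ge K.$$
The laws of $q_{0:n}$ under $\pi$ and $\sigma$ are within distance $2I(S_0;O_{0:t})$.

(iii) If $p$, $\kappa$ and $w$ are rational, then the MDP is rational and computable from them. If $\pi$ is also computable, then a probabilistic Turing machine can execute the strategy in (ii).

*Proof.* For (i), take $\pi=\pi_\sigma$. The readings reveal $B_n$, and by Lemma 2 they leave $\Theta$ uniform. Thus (2) gives $H_t(\pi)=\Pr(B_n=1)=w_n(\sigma)$. Since $S_0$ and $\Theta$ determine each other, the other identities follow.

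For (ii), let $\mathcal D_n$ and $\mathcal L_n$ be the events that a verdict and a lie, respectively, occur by step $n$. Lemma 3 gives $\mathcal D_n\subseteq\mathcal L_n$ and
$$\Pr(\mathcal D_n,\ \text{verdict}=\Theta)\ge(1-\delta)\Pr(\mathcal L_n)\ge(1-\delta)\Pr(\mathcal D_n).\tag{3}$$
Both $\mathcal D_n$ and $B_n$ are determined by $O_{0:t}$. Conditional on $\mathcal D_n$, the verdict times $B_n$ predicts $Z_t$ with error at most $\delta$. Outside $\mathcal D_n$, the posterior entropy of $Z_t$ is at most $B_n$. The event $\mathcal D_n$ does not involve the draw of $B_n$. Hence (F1) yields
$$H_t(\pi)\le\mathbb E_\pi[w(q_n)\mathbf 1_{\mathcal D_n^c}]+h(\delta)\Pr(\mathcal D_n).\tag{4}$$

Define $\sigma$ as follows. It privately simulates the MDP under $\pi$, including the mode, the sensor and the audit. While there has been no verdict, it gives the simulated choice $u_n$ to the real machine. If the simulated symbol at that step is the true one, it copies the real machine's next control state into the simulation. All other simulated draws are private. After a verdict, it gives the real machine a fixed choice forever.

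The simulation has the law of the MDP under $\pi$. On $\mathcal D_n^c$, the real and simulated control states agree through step $n$. Therefore
$$w_n(\sigma)\ge\mathbb E_\pi[w(q_n)\mathbf 1_{\mathcal D_n^c}]+\alpha\Pr(\mathcal D_n)\ge H_t(\pi)$$
by (1) and (4). The same coupling bounds the distance between the laws of $q_{0:n}$ by $\Pr(\mathcal D_n)$. By (3) and (F1),
$$I(S_0;O_{0:t})\ge(1-h(\delta))\Pr(\mathcal D_n)\ge\tfrac12\Pr(\mathcal D_n).$$

For (iii), the construction is finite and explicit. The strategy $\sigma$ only samples from computable finite distributions, which fair coins accomplish in finite time almost surely. ∎

**Remark 1.** A single strategy in (ii) serves all times. The reduction therefore preserves the optimum of any objective that is nondecreasing in the opacity sequence, including terminal, discounted and average objectives. The distance bound also covers initial-state opacity. Requiring zero leakage about $S_0$ forces the control states to follow the queue machine exactly.

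## IV. Consequences for Long-Run Opacity Enforcement

Throughout this section, $p\in(0,1)$ and $\epsilon\in(0,1/2)$ are arbitrary fixed rationals. Every MDP is finite and rational and has a $p$-detector.

### A. Convergence and Memory

**Corollary 1.** There is an MDP with $\liminf_T V_T\le\epsilon$ and $\limsup_T V_T\ge1-\epsilon$.

*Proof.* Fix an integer $b\ge2/\epsilon$. The machine has no choices. It writes the symbols $1$ and $\#$, and then repeatedly reads a symbol. After reading $1$, it writes $b$ copies of $1$. After reading $\#$, it writes $\#$ and flips a flag, which ends a *round*. The reward is $1$ or $\alpha=\epsilon/2$, according to the flag.

Round $j\ge0$ takes $(b+1)b^j+2$ steps. Its share of all steps up to its end tends to $1-1/b$. By Theorem 1, the truthful policy is optimal at all times simultaneously, and its opacity follows these rewards. Thus $\limsup V_T\ge1-1/b$ and $\liminf V_T\le\alpha+1/b$. ∎

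The optimal average rewards of a finite POMDP converge [4]. For this MDP, no finite POMDP can therefore track $V_T$ with asymptotic error below $1/2-\epsilon$. Comparison with Proposition 1 shows that the guarantee of convergence is lost at every positive miss probability.

**Corollary 2.** For the MDP of Corollary 1, some policy has $H(S_0|O_{0:T})=1$ for all $T$ and $H_T=1$ for infinitely many $T$. There is $c>0$ such that, for all large $T$, every policy with at most $2^{cT}$ memory states satisfies
$$H_T(\pi)\le H(S_0|O_{0:T})\le\epsilon.$$

*Proof.* The truthful policy gives the first statement. In the truthful run, consider the last round completed by time $T$. Let it start at time $t_0$ with $n_0$ queued symbols. Round lengths grow geometrically, so $n_0\ge c_1T$ for a constant $c_1>0$.

Work in noisy mode. The truthful claims of this round contain a vector $\Lambda$ of $n_0$ independent uniform keys $\lambda_i$. Let $\mathcal G$ be the event that there is no lie before $t_0$. On $\mathcal G$, these keys have been drawn by time $t_0$.

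Let $R$ be the pair of state and memory state at time $t_0$. Given $R$, later claims are independent of the past. For a policy with $\mathfrak m$ memory states, the probability of no lie through this round is at most
$$\sum_{x,y}\Pr(\mathcal G,\Lambda=y,R=x)\Pr(\text{the claimed keys are }y\mid R=x)\le\mathfrak m\,|\mathcal S|\,|\mathbb F|^{-n_0}.$$
For $\mathfrak m\le2^{c_1T/2}$ and large $T$, this is at most $\delta$.

Guess $\Theta=1$ exactly when verdict 1 has been given. By Lemma 3, the error is at most $2\delta$ in noisy mode and at most $\delta$ in exact mode. Hence $H(S_0|O_{0:T})\le h(2\delta)\le2h(\delta)\le\epsilon$. Finally, $Z_T$ is a function of $S_0$ and the readings. ∎

The whole history occupies $O(T)$ bits, so this lower bound has the best possible order.

### B. Computability

**Corollary 3.** There is an MDP in which some policy has $H_t=1$ for all $t\ge K$, while every computable policy has $\limsup_t H_t\le\epsilon$.

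*Proof.* Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions. Call $f:\mathbb N\to\{0,1\}$ *diagonally noncomputable* if $f(j)\ne\varphi_j(j)$ whenever the latter is defined. Such functions exist. By a theorem of Jockusch and Soare [19], the binary sequences that compute one form a set of measure zero.

At stage $e$, the machine freely chooses $f(e)$. It then runs $\varphi_j(j)$ for $e$ steps for each $j\le e$, and *fails* if some output equals $f(j)$. Its reward is 1 before failure and $\epsilon$ forever afterwards. It never fails exactly when $f$ is diagonally noncomputable. Theorem 1(i) gives the first statement.

For a computable policy, the strategy $\sigma$ of Theorem 1(ii) is a probabilistic algorithm. It therefore fails almost surely, and $w_n(\sigma)\to\epsilon$. ∎

The class $\Sigma^1_1$ consists of properties expressible by one existential quantifier over infinite sequences, followed by an arithmetical condition. A complete problem is to decide whether a primitive recursive tree of finite sequences of natural numbers has an infinite branch [20]. No finite iteration of the halting oracle decides a $\Sigma^1_1$-complete problem.

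**Corollary 4.** Deciding whether $V_\infty>1/2$ is $\Sigma^1_1$-complete. It remains $\Sigma^1_1$-hard under the promise that either $V_\infty=1$ or $V_\infty\le\epsilon$.

*Proof.* A policy can be coded by an infinite sequence, from which every $H_t(\pi)$ is computable. This gives membership in $\Sigma^1_1$.

Given a tree, build a Turing machine that repeatedly extends a finite sequence. It chooses the next entry by a counting loop that it may leave at will, and then tests membership in the tree. If the test fails, it idles forever. After the $j$-th successful test, it enters a finite *reward phase* of at least $j$ Turing steps. The reward is 1 during these phases and $\epsilon$ otherwise.

In the queue simulation, double the number of padding symbols on every pass. Turing step $i$ then takes $\Theta(2^i)$ queue steps. The $j$-th reward phase consequently fills a fraction $1-O(2^{-j})$ of the time up to its end. An infinite branch therefore gives $V_\infty=1$.

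If there is no infinite branch, every run has only finitely many reward phases. Dominated convergence gives $w_n(\sigma)\to\epsilon$ for every $\sigma$. Hence $V_\infty\le\epsilon$ by Theorem 1(ii). ∎

For noiseless sensors, Proposition 1 makes $V_\infty$ the limit of a computable sequence. The same threshold problem is then arithmetical.

## V. Convergence Guarantee Under Full-Support Noise

We now give conditions under which Problem 1 has a positive answer.

**Assumption 1.** The transition graph of $M$ is strongly connected and aperiodic. Equivalently, there are $D$ and $\beta>0$ such that uniformly random actions lead from any state to any state in exactly $D$ steps with probability at least $\beta$.

**Assumption 2.** The number $e_0=\min_{o,s}E(o|s)$ is positive, and the distinct rows of $E$ are linearly independent.

Many states may share a row. For example, Assumption 2 holds for a binary detector with one false-alarm probability and one different detection probability, both in $(0,1)$.

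Let $U_k$ be the maximum of $\frac1k\sum_{t<k}H_t(\pi)$ over all policies *and all initial laws*, and let $U_*=\inf_kU_k$.

Call a law of state–action trajectories *admissible* if, given the past and the current action, the next state has law $P(\cdot|S_t,A_t)$. These are exactly the laws generated by an initial law and a policy. They are preserved by time shifts, mixtures and weak limits.

Discarding earlier readings cannot decrease conditional entropy. So any $k$ consecutive terms $H_t(\pi)$ sum to at most $kU_k$, and
$$\limsup_TV_T\le U_*.\tag{5}$$
The reverse inequality is harder, because steering the system to a favorable initial law can leak information that is never forgotten.

**Lemma 4.** There is a stationary admissible law $\nu$ with $H_\nu(Z_j|O_{0:j})\ge U_*$ for every $j$.

*Proof.* Extend an optimizer for $U_k$ to infinite time. Shift it by an independent uniform time in $\{0,\dots,k-1\}$, and call the resulting law $\nu_k$. Conditioning on the shift and on the earlier readings gives $H_{\nu_k}(Z_j|O_{0:j})\ge U_k-j/k$. Every weak limit point of $(\nu_k)$ is stationary and admissible. The inequality passes to the limit for each fixed $j$. ∎

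Write $X_t=E(\cdot|S_t)$ for the row at time $t$.

**Lemma 5.** Under Assumption 2, for every fixed $j$,
$$\liminf_{t\to\infty}H_\nu(Z_t\mid X_{0:j},O_{0:t})\ge U_*.$$

*Proof.* For $t>j$, put $Y=O_{j+1:t}$ and $b=\Pr(Z_t=1|Y)$. By stationarity, $a_t=H_\nu(Z_t|O_{0:t})$ is nonincreasing. Hence
$$I(Z_t;O_{0:j}|Y)=a_{t-j-1}-a_t\to0.$$
Pinsker's inequality gives $\mathbb E|\Pr(Z_t=1|O_{0:t})-b|\to0$.

Define $\Delta(x,y)=\mathbb E[(Z_t-b)\mathbf 1\{X_{0:j}=x,Y=y\}]$, and define $\Delta'(o,y)$ in the same way with $O_{0:j}=o$. Then
$$\Delta'(o,y)=\sum_x\Delta(x,y)\prod_{i=0}^jx_i(o_i).$$
Tensor products of linearly independent rows are linearly independent. Thus $\|\Delta(\cdot,y)\|_1\le C_j\|\Delta'(\cdot,y)\|_1$, with $C_j$ independent of $t$ and $y$. Summing over $y$ gives
$$\mathbb E|\Pr(Z_t=1|X_{0:j},Y)-b|\le C_j\,\mathbb E|\Pr(Z_t=1|O_{0:t})-b|\to0.$$
Given $X_{0:j}$, the readings $O_{0:j}$ are independent of $(Z_t,Y)$. By uniform continuity of $h$, the entropy in the statement is $\mathbb Eh(b)+o(1)=a_{t-j-1}+o(1)$. Apply Lemma 4. ∎

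**Lemma 6.** Under Assumptions 1 and 2, for every initial law and every $\epsilon>0$, some policy satisfies $\liminf_tH_t(\pi)\ge U_*-\epsilon$.

*Proof.* Choose $\eta\in(0,1/8]$ with $h(4\eta)\le\epsilon$.

The controller can *join* a privately simulated trajectory of law $\nu$. It takes uniformly random actions, and simulates the virtual trajectory independently, until the real and virtual states meet. From then on it takes the virtual actions and uses the real transitions as the virtual ones. The virtual trajectory keeps the law $\nu$. By Assumption 1, there is $g$ such that joining takes more than $g$ steps with probability at most $\eta$, from any history.

*The policy.* First join a virtual trajectory $S^1$, with rows $X^1$. Let $G=O_{0:g}$. If this trajectory were followed forever, the conditional laws
$$\psi_i(\cdot|X^1_{0:i})=\Pr(G=\cdot\mid X^1_{0:i})$$
would form a bounded martingale. Choose $j>g$ such that $\mathbb E\|\psi_i-\psi_j\|_1\le\eta$ for all $i\ge j$. Choose an integer $n\ge e_0^{-g}/\eta^2$, and draw $\tau$ uniformly from $\{j,j+g,\dots,j+(n-1)g\}$.

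At time $\tau$, draw a new virtual state–action history from $\nu$, conditioned only on having the rows $X^1_{0:\tau}$. Continue it according to $\nu$ and join it. Call this trajectory $S^2$ and its rows $X^2$. Given $\tau$, it has law $\nu$. The conditional law of $G$ given $(\tau,S^2)$ is $\psi_\tau(\cdot|X^2_{0:\tau})$.

*The comparison.* We make three small changes to the joint law.

First, outside the windows $[0,g]$ and $(\tau,\tau+g]$, let the sensor read the current virtual state instead of the real one. After time $j+ng$, evaluate the secret on $S^2$. This changes the law by at most $2\eta$, which bounds the probability that a join is late. Given $(\tau,G,S^2)$, the readings outside the windows are now independent with laws $X^2_t$. They are also independent of the readings in the second window.

Second, replace $\psi_\tau$ by $\psi_j$. Keep the conditional law of the remaining readings given $(\tau,G,S^2)$, using the product law $\bigotimes_{t>g}X^2_t$ where it is undefined. This costs at most $\eta$ and makes $\tau$ independent of $(G,S^2)$.

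Third, condition on $(G,S^2)$. Relative to the product law, the readings after time $g$ have density $\frac1n\sum_{i=1}^nR_i$, where $R_i$ depends only on the $i$-th possible second window. These windows are disjoint. Under the product law, the $R_i$ are therefore independent, have mean 1, and lie in $[0,e_0^{-g}]$. Thus
$$\mathbb E\Big|\frac1n\sum_iR_i-1\Big|\le\sqrt{e_0^{-g}/n}\le\eta.$$
Replacing the law of these readings by the product law costs at most $\eta$.

After the three changes, the trajectory has law $\nu$ and is observed normally after time $g$. The variable $G$ is generated from $X^2_{0:j}$ and independent randomness. The conditional entropy of the secret is then at least $H_\nu(Z_t|X_{0:j},O_{0:t})$. By (F2), for $t>j+ng$,
$$H_t(\pi)\ge H_\nu(Z_t|X_{0:j},O_{0:t})-h(4\eta).$$
Lemma 5 completes the proof. ∎

**Theorem 2.** Under Assumptions 1 and 2, for every initial law,
$$\lim_{T\to\infty}V_T=V_\infty=U_*.$$
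For every $\epsilon>0$, some finite-memory policy has $\liminf_T\frac1T\sum_{t<T}H_t\ge U_*-\epsilon$. For rational data and rational $\epsilon$, an algorithm computes such a policy and an $\epsilon$-approximation of $U_*$.

*Proof.* The identities follow from (5) and Lemma 6.

Fix a state $s_*$. Let $V_k^*$ be the $k$-step average value from $s_*$, and let $\pi_k$ attain it. Consider the following finite-memory policy. It takes uniformly random actions until it reaches $s_*$, follows $\pi_k$ for a block of $k$ time points, and repeats.

Block starts form a renewal process with mean spacing at most $k+D/\beta$. Given its starting time, a block is independent of earlier readings. Revealing the start of the current block to the observer gives
$$H_t\ge\sum_{i<k}\Pr(\text{a block starts at }t-i)\,H_i(\pi_k).$$
By the elementary renewal theorem, the lower long-run average opacity is at least
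$$L_k=\frac{kV_k^*}{k+D/\beta}.$$
Inequality (5) gives $L_k\le U_*$. The first part of the theorem, applied from $s_*$, gives $L_k\to U_*$.

Both $V_k^*$ and $U_k$ are maxima of computable continuous functions on products of simplices. They can be approximated to any precision, and rational near-maximizers can be found. Compute rational policies with certified lower bounds within $1/k$ of $L_k$, and upper bounds within $1/k$ of $U_k$. Stop when some lower bound is within $\epsilon$ of some upper bound. The procedure terminates because $\lim_kL_k=\inf_kU_k$ and, by the block argument for (5), $U_{ik}\le U_k$ for all $i\ge1$. ∎

## VI. Conclusion

With one binary detector of detection probabilities $0$, $p$ and $1$, opacity enforcement in finite MDPs reproduces the optimal control of queue machines exactly. A general long-run theory therefore cannot rely on a limiting value, a finite POMDP reformulation, or computable policies. Under the connectivity and sensor assumptions of Section V, the long-run average optimum exists, is computable, and is approached with finite memory.

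The two theorems do not cover all models. The MDPs of Theorem 1 are large, are not strongly connected, and use states that are detected with certainty. Whether a comparable simulation is possible with a full-support sensor remains open. Theorem 2 gives no convergence rate and does not treat reward constraints. We also do not know whether its linear independence assumption can be removed.
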